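# Superpolynomial lower bounds for linear formulations of constrained minimum spanning trees with lengths at most n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained minimum spanning tree (CMST) problem asks for a lightest spanning tree whose total length does not exceed a bound $L$. When all lengths are small integers, the tree constraint and the length constraint each have a linear description of polynomial size. We prove that their combination does not. For every large $n$ there is a simple $n$-vertex graph with lengths in $\{0,\dots,n\}$, and a bound $L$, for which every linear program for CMST with weight-independent constraints needs $n^{\Omega(\log\log n)}$ inequalities. This holds even if a factor $1+1/n$ may be lost in the weight. We then extend the method to multigraphs in which the length of an edge is 0 or 1 but may depend on the direction of transmission. For these, weight-independent semidefinite programs with ratio $1+n^{-4}$ need size $2^{\Omega(n^{1/5})}$ in the worst case. Both bounds are unconditional.

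**Keywords** Constrained minimum spanning tree · Extended formulation · Edge replacement · Lower bound

## 1 Introduction

A network that broadcasts along a spanning tree pays for the links it uses and must keep their total delay under control. Given a graph $G=(V,E)$ with nonnegative integer weights $w$ and lengths $l$, the constrained minimum spanning tree (CMST) problem asks for

$$\mathrm{OPT}(w)=\min\{w(T): T\text{ is a spanning tree with } l(T)\le L\}.$$

Trees with $l(T)\le L$ are called feasible. Yao and Guo (2020) gave edge replacement algorithms for lengths in $\{0,1\}$ and $\{0,1,2\}$. They compared them with an integer program, which quickly became slow, and proposed lengths in $\{0,\dots,n\}$ as the next case. We ask whether, in that case, the integer program can be replaced by a small linear program.

**Definition 1** (*Relaxation*) Fix $G$, $l$ and $L$. A *relaxation* is a set $Q\subseteq\mathbb R^E$ containing the incidence vector $\chi^T$ of every feasible tree. It is *linear of size $s$* if it is an affine image of a polyhedron given by $s$ inequalities and any number of equations. It is *semidefinite of size $s$* if it is an affine image of an affine section of the cone of positive semidefinite (psd) matrices of order $s$. It has *ratio $1+\epsilon$* if $\mathrm{OPT}(w)\le(1+\epsilon)\,w\cdot x$ for all $x\in Q$ and all nonnegative integer weights $w$.

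A relaxation may thus depend on $G$, $l$ and $L$ in any way, but not on $w$. An extended formulation of the convex hull of the feasible trees has ratio 1.

We also consider *asymmetric* lengths. Here a root is given, each edge has one length per direction, and $l(T)$ counts each edge in the direction away from the root. Weights remain undirected.

### 1.1 Related works

CMST is weakly NP-hard (Aggarwal et al. 1982) and has an efficient polynomial-time approximation scheme (Hassin and Levin 2004). Doron-Arad et al. (2026) extended this scheme to matroids. For matroids given by an oracle there is no fully polynomial scheme (Doron-Arad et al. 2024), but that bound does not apply to graphs. If both weights and lengths are polynomially bounded, CMST is solvable in polynomial time by determinants (Barahona and Pulleyblank 1987).

The spanning tree polytope has a linear formulation of polynomial size (Martin 1991). By matroid intersection (Edmonds 1970), adding the length constraint keeps it exact for lengths in $\{0,1\}$. For lengths in $\{0,\dots,K\}$ one can prescribe the number of edges of each length and take a disjunction (Balas 1998), which gives size $n^{K+O(1)}$ on simple graphs. A knapsack constraint alone has a pseudo-polynomial formulation by dynamic programming (Martin et al. 1990). The exponential lower bounds for knapsack polytopes (Pokutta and Van Vyve 2013) therefore need very large coefficients. For polynomially bounded lengths, the best lower bound we know for CMST is the near-cubic one for the spanning tree polytope itself (Pelleriti and Pokutta 2026).

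Rothvoss (2017) proved an exponential lower bound for linear formulations of perfect matching. The result closest to ours is that of Jia et al. (2023), who proved such a bound for bipartite perfect matchings with one 0/1 side constraint. The corresponding statement for spanning trees is false, as noted above. Superpolynomial semidefinite bounds for explicit polytopes were first proved by Lee et al. (2015). Exponential ones are now known for perfect matching (OpenAI 2026) and for constraint satisfaction (Kothari and Lin 2026).

### 1.2 Our results

We prove two worst-case lower bounds.

1. For simple graphs with lengths in $\{0,\dots,n\}$, linear relaxations with ratio $1+1/n$ need size $n^{\Omega(\log\log n)}$ (Theorem 1). Hence CMST has no exact linear formulation of pseudo-polynomial size, and no linear relaxation with ratio $1+\epsilon$ and size polynomial in $n$ and $1/\epsilon$. The weights in the proof are at most $n$, so the hard instances are themselves solvable in polynomial time.
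2. For multigraphs with asymmetric lengths in $\{0,1\}$, semidefinite relaxations with ratio $1+n^{-4}$ need size $2^{\Omega(n^{1/5})}$ (Theorem 2).

Both proofs start from the fact that three edge replacements can move lengths between two vertices. A small relaxation cannot keep track of many such moves. For Theorem 1 we also show that it cannot make up for this by using the values of the lengths.

Several ideas are borrowed. Hiding a small instance among random blocks follows Rothvoss (2017) and Chan et al. (2016). Approximating a psd factor by a square of low degree is the plan of Lee et al. (2015). Lemma 4 adapts arguments of Dafni et al. (2020). The conditioning in Lemma 5 comes from information complexity (Barak et al. 2013), and the last step of Theorem 2 is a parity argument in the style of Grigoriev (2001).

### 1.3 Organization

Section 2 introduces random edge replacements and proves the estimate used in both theorems. Section 3 proves the linear lower bound, Section 4 treats asymmetric lengths, and Section 5 concludes.

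## 2 Random edge replacement

We write $\|\cdot\|_F$ for the Frobenius norm. We use the factorization theorem of Yannakakis (1991), with its semidefinite version (Gouveia et al. 2013), in the following standard form.

**Lemma 1** *Let $Q$ be a linear or semidefinite relaxation of size $s$. There are psd matrices $B(T)$ of order $s+1$, one for each feasible tree, with the following property. For every affine function $f$ that is nonnegative on $Q$, there is a psd matrix $A$ with $f(\chi^T)=\mathrm{tr}(AB(T))$ for all feasible $T$. If $Q$ is linear, all these matrices can be taken diagonal.*

Our functions $f$ come from families of trees with independent edge replacements.

**Definition 2** (*Replacement family*) Partition the non-root vertices of a rooted graph into pieces. For each piece, list some *local trees* of length at most $L$ that span the piece and the root. The local trees of a piece must consist of the same *fixed* edges and one further *free* edge. The replacement family $\Phi$ consists of all unions of one local tree per piece.

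**Lemma 2** *Let $\Phi$ be a replacement family on $n_0$ vertices, with $L\ge1$. Let $Y$ be a set of free edges that meets every $T\in\Phi$ with $l(T)=L$. Then there are weights $w:E\to\{0,\dots,2n_0L\}$ and an integer $0\le\beta\le n_0^2L$ such that $\mathrm{OPT}(w)\ge\beta$ and*

$$w(T)-\beta=|T\cap Y|-1\qquad\text{for all }T\in\Phi\text{ with }l(T)=L.$$

*Proof* Let there be $q$ pieces, and put $K=1+(q-1)L$ and $\beta=(q+1)K$. Give fixed edges weight 0. Give a free edge $e$, whose local tree has length $\lambda(e)$, weight $K+L-\lambda(e)+\mathbf 1[e\in Y]$. Give all other edges weight $2K$.

Every spanning tree has at least $q$ edges that are not fixed. A tree outside $\Phi$ has either $q+1$ of them or an edge of weight $2K$, so it weighs at least $\beta$. For $T\in\Phi$ we have $w(T)-\beta=(L-l(T))+|T\cap Y|-1$, which is nonnegative when $l(T)\le L$. $\square$

Let $\Sigma$ be a finite set of lengths. Let $\tau:\Sigma^2\to\Sigma^2$ be either the *swap* $(c,c')\mapsto(c',c)$ or, for $\Sigma=\{0,1\}$, the *flip* $(c,c')\mapsto(1-c,1-c')$.

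The *core graph* has a root and $N$ other vertices, called *sites*. Each site $v$ is joined to the root by an edge $e_v^c$ of length $c$ for every $c\in\Sigma$. Any two sites are joined by *links*. For the swap there is one link of each length in $\Sigma$. For the flip there are four links, one for each pair of directional lengths.

Take an ordered pair of sites $(a,b)$ with values $(c_a,c_b)$, and let $(c'_a,c'_b)=\tau(c_a,c_b)$. Let $g$ be the link of length $c_b$ from $a$ to $b$ and $c'_a$ from $b$ to $a$. Consecutive trees in the sequence

$$F_0=\{e_a^{c_a},e_b^{c_b}\},\quad F_1=\{e_a^{c_a},g\},\quad F_2=\{g,e_b^{c'_b}\},\quad F_3=\{e_a^{c'_a},e_b^{c'_b}\}$$

differ by one edge replacement. For the swap they all have the same length. For the flip their lengths have the same parity.

Fix a distribution $\nu$ on $\Sigma$, a real $D\ge1$, and positive integers $d,r$ with $2d\le r\le N$ and $N-r$ even. On the interval $I_0=[e^{-11D},1-e^{-11D}]$ put

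$$h(\theta)=\min\{\sqrt{\theta(1-\theta)},\,D\theta(1-\theta)\},\qquad Z=\int_{I_0}\frac{d\theta}{h(\theta)}\le\pi+22<26.$$

**Definition 3** (*Random environment*) A *block* is an ordered pair of sites with two values, a step $j\in\{1,2,3\}$ and a number $\theta$. It produces $F_j$ with probability $\theta$ and $F_{j-1}$ otherwise. An *environment* $\omega$ consists of a set $W$ of $r$ sites and a partition of the other sites into blocks. In a random environment, $W$ and the pairs are uniform. Independently, the values have law $\nu$, the steps are uniform, and each $\theta$ has density $1/(Zh)$ on $I_0$.

For $x\in\Sigma^W$, let $T_\omega(x)$ be the random tree made of the edges $e_v^{x_v}$, $v\in W$, and the trees produced independently by the blocks. Given $d$ disjoint ordered pairs in $W$, the *mixed difference* of a function $f$ on $\Sigma^W$ is

$$\Delta f(x)=\sum_{J\subseteq[d]}(-1)^{d-|J|}f(x^J),$$

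where $x^J$ is obtained by applying $\tau$ to the pairs indexed by $J$. The next lemma says that, after averaging over the blocks, even nonlinear functions of a factor have tiny mixed differences.

**Lemma 3** *For each spanning tree $T$ of the core graph, let $B(T)$ be a symmetric matrix of order $s$ with $e^{-D}I\preceq B(T)\preceq I$. Put $M_\omega(x)=\mathbb E\,B(T_\omega(x))$. Assume one of the following:*

*(a) $\varphi$ is the matrix square root, and $\Gamma=1$;*

*(b) $s=1$, $\Gamma\ge1$, and $\varphi$ is a $C^d$ function with $|y^q\varphi^{(q)}(y)|\le\Gamma^q$ for $y>0$ and $1\le q\le d$.*

*Let $m=(N-r)/2+d$, and suppose that*

$$m\ge D^5,\qquad(10^6\Gamma^2)^d\le e^D,\qquad\big(10^6\Gamma^2d^2\sqrt{D/m}\big)^d\le e^{-12D}.\tag{1}$$

*Then for a random $\omega$, for $x\sim\nu^W$, and for uniformly random disjoint pairs,*

$$\mathbb E\,\|\Delta(\varphi\circ M_\omega)(x)\|_F^2\le s\,e^{-9D}.$$

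The proof needs the following proposition.

**Proposition 1** *Let $\sigma_1,\dots,\sigma_m$ be independent random variables with $\mathbb E\sigma_i=0$, $\mathbb E\sigma_i^2\le1$ and $|\sigma_i|\le D$, where $m\ge D^5$. Let $X$ be a random matrix of order $s$ on the same space, with $0\preceq X\preceq e^DI$ and $\mathbb EX=I$. Put $E_S=\mathbb E[X\prod_{i\in S}\sigma_i]$. For positive integers $j_1+\dots+j_q=d$ and any symmetric $P$ of operator norm at most 1,*

$$\sum_{|S_1|=j_1,\dots,|S_q|=j_q}\|PE_{S_1}P\cdots E_{S_q}P\|_F^2\le s\cdot41^d(Dm)^{d/2}.$$

*Proof* The map $\mathcal E_j(U)=\sum_{|S|=j}E_SUE_S$ is self-adjoint and maps psd matrices to psd matrices. Put $R=(Dm)^{-1/2}$. Let $(X',\sigma')$ be an independent copy of $(X,\sigma)$, and let $\xi_i=\sigma_i\sigma'_i$. Since $|DR\xi_i|\le1$, we have $\mathbb E\,e^{DR\xi_i}\le1+D^2R^2$.

Take $U\succeq0$ with $\|U\|_F=1$. The variable $\rho=\mathrm{tr}(UXUX')$ lies in $[0,e^{2D}]$ and has mean 1. Jensen's inequality for the density $\rho$ gives

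$$\sum_jR^j\langle U,\mathcal E_j(U)\rangle=\mathbb E\Big[\rho\prod_i(1+R\xi_i)\Big]\le\Big(\mathbb E\big[\rho\,e^{DR\sum_i\xi_i}\big]\Big)^{1/D}\le e^3.$$

All terms on the left are nonnegative. Hence, for psd matrices $U,U'$ of Frobenius norm 1,

$$2\langle U',\mathcal E_j(U)\rangle\le\langle U+U',\mathcal E_j(U+U')\rangle\le4e^3R^{-j}.$$

Taking $U'$ proportional to $\mathcal E_j(U)$ shows that $\|\mathcal E_j(U)\|_F\le41R^{-j}\|U\|_F$ for all psd $U$.

The sum in the statement is the trace of the matrix obtained from $I$ by alternately applying $U\mapsto PUP$ and the maps $\mathcal E_{j_i}$. Now use $\|I\|_F=\sqrt s$ and $\mathrm{tr}\,U\le\sqrt s\,\|U\|_F$. $\square$

*Proof of Lemma 3* Regard the $d$ pairs as further blocks, with their values taken from $x$. The average $M$ of $B(T)$ is then a multi-affine function of the numbers $\theta_i$ of all $m$ blocks. Let $S$ be the set of the $d$ new blocks, and write $\mathcal D_S=\prod_{i\in S}h(\theta_i)\,\partial/\partial\theta_i$.

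Telescope from $F_0$ to $F_3$ on each pair. This writes $\Delta(\varphi\circ M_\omega)(x)$ as a sum of $3^d$ mixed differences of $\varphi(M)$ over the corners of $[0,1]^d$, one for each choice of steps. Move these $6^d$ corners to the corners of $I_0^d$. As $\varphi$ is $\Gamma e^D$-Lipschitz in the range concerned, the total error is at most $6^dd\,\Gamma\sqrt s\,e^{-10D}$. A mixed difference over $I_0^d$ is the integral of the mixed derivative. Drawing the steps and the $\theta_i$ of the new blocks as in Definition 3, we get

$$\mathbb E\|\Delta(\varphi\circ M_\omega)\|_F^2\le2(3Z)^{2d}\,\mathbb E\|\mathcal D_S\varphi(M)\|_F^2+s\,e^{-19D}.\tag{2}$$

The $m$ blocks are now exchangeable. Condition on their unordered collection and on the other $r-2d$ sites with their values. Then $M$ is fixed, and $S$ is a uniformly random set of $d$ blocks.

Let $y_i$ be the Bernoulli$(\theta_i)$ choice made by block $i$, and put

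$$\sigma_i=\frac{h(\theta_i)(y_i-\theta_i)}{\theta_i(1-\theta_i)},\qquad X=M^{-1/2}B(T)M^{-1/2}.$$

These satisfy the assumptions of Proposition 1, and $\mathcal D_{S'}M=M^{1/2}E_{S'}M^{1/2}$ for every set $S'$ of blocks.

In case (b), the chain rule writes $\mathcal D_S\varphi(M)$ as the sum of $M^q\varphi^{(q)}(M)E_{S_1}\cdots E_{S_q}$ over the partitions of $S$. In case (a), differentiate

$$\sqrt M=\frac1\pi\int_0^\infty\lambda^{-1/2}\big(I-\lambda(M+\lambda I)^{-1}\big)\,d\lambda.$$

With $P_\lambda=M(M+\lambda I)^{-1}$, this gives

$$\mathcal D_S\sqrt M=-\frac1\pi\int_0^\infty\sqrt\lambda\;M^{-1/2}\Big(\sum(-1)^qP_\lambda E_{S_1}P_\lambda\cdots E_{S_q}P_\lambda\Big)M^{-1/2}\,d\lambda,$$

where the sum is over the ordered partitions of $S$. The operator norm of $P_\lambda$ is at most $1/(1+\lambda)$, and $\frac1\pi\int_0^\infty\sqrt\lambda(1+\lambda)^{-2}d\lambda=\frac12$.

A set of size $d$ has at most $d^d$ ordered partitions, and $d$ has at most $2^d$ compositions. In both cases, Cauchy–Schwarz and Proposition 1 give

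$$\mathbb E_S\|\mathcal D_S\varphi(M)\|_F^2\le\frac{e^{2D}\Gamma^{2d}d^d\,2^d\,s\,41^d(Dm)^{d/2}}{\binom md}\le s\,e^{2D}\big(82\,\Gamma^2d^2\sqrt{D/m}\big)^d.$$

Since $2\cdot78^2\cdot82<10^6$, the lemma follows from (1) and (2). $\square$

## 3 A lower bound for CMST with edge lengths at most n

In this section we prove the main result.

**Theorem 1** *There is a constant $c_0>0$ such that for every large $n$ there is a feasible CMST instance on a simple $n$-vertex graph, with lengths in $\{0,\dots,n\}$, for which every linear relaxation with ratio $1+1/n$ has size at least $n^{c_0\log\log n}$. This holds even if the ratio is required only for weights in $\{0,\dots,n\}$.*

### 3.1 The instance

Let $r$ be the largest even integer such that $k=r^{22}$ satisfies $2^{10k}\le n$. Then $n\le2^{11k}$ for large $n$, so $k=\Theta(\log n)$ and $\log r=\Theta(\log\log n)$. Fix a prime $p$ with $r<p\le2r$. Throughout the section, $r$ is sufficiently large.

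For $U\subseteq[k]$ put $c(U)=\sum_{j\in U}(2^{j-1}+r2^k)$, and let $\Sigma$ be the set of these numbers. Then

$$c(U_1)+\dots+c(U_r)=c([k])\iff U_1,\dots,U_r\text{ partition }[k],\tag{3}$$

where parts may be empty. Indeed, equality forces $\sum_i|U_i|=k$, and $k$ powers of two with sum $2^k-1$ must be distinct.

Take the core graph for the swap with $N=2^k$ sites, and put $L=Nc([k])\le2^{3k}$. Add a *filler* vertex, joined to the root by one edge of each length $0,\dots,L$. Each spanning tree of the core graph has a unique completion of length exactly $L$, and we identify the two. This multigraph has $n_0=N+2$ vertices and at most $2^{4k}$ edges.

To make it simple, split each edge $e$ into a first half of length $l(e)$ and a second half of length 0. Then add pendant edges of length 0 until there are $n$ vertices. Trees of the multigraph correspond to trees containing all second halves.

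Weights transfer as follows. Given $w$ with $\mathrm{OPT}(w)\ge\beta$, give the first half of $e$ weight $w(e)+\beta$, and give all other edges weight 0. A tree that misses a second half has at least $n_0$ first halves. So the new optimum is at least $n_0\beta$, and a tree $T$ of the multigraph exceeds this value by $w(T)-\beta$.

We now define the weights. For an environment $\omega$, split $W$ into two sets $W_0,W_1$ of size $r/2$ by a fixed rule. Let

$$\mathcal X=\Big\{\alpha\in\mathbb Z_p^k:\sum_j\alpha_j=r/2+1\Big\}.$$

For $\alpha\in\mathcal X$, the *colour* of $U\subseteq[k]$ is $\sum_{j\in U}\alpha_j$. Sites in $W_1$ accept colour 1, and sites in $W_0$ accept colours 0 and 2. Let $Y$ consist of the edges $e_v^{c(U)}$, $v\in W$, for which $v$ does not accept the colour of $U$.

Form a replacement family with three kinds of pieces:

- each site of $W$, with all its root edges;
- each block, with its two trees;
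- the filler vertex, with the one edge that gives total length $L$ when the lengths on $W$ sum to $c([k])$.

By (3), a tree of length $L$ in this family places a partition of $[k]$ on $W$. If it avoided $Y$, then $r/2+1\equiv r/2+2j\pmod p$ for some $0\le j\le r/2$, which is impossible as $p>r$. So Lemma 2 applies. After the transfer, its weights are at most $n$, and $n_0\beta\le2^{7k}$.

Finally, let $\mathcal U$ be the set of maps $u:[k]\to[r]$ that take each value $k/r$ times. We call $i\in[r]$ a *token*, carrying the set $u^{-1}(i)$. The colours of the tokens form the vector

$$z(\alpha,u)=\sum_j\alpha_j\mathbf e_{u_j}\in\mathbb Z_p^r.$$

A *placement* is a bijection $\pi:[r]\to W$. It determines $x(u,\pi)\in\Sigma^W$, in which site $\pi(i)$ has value $c(u^{-1}(i))$. Let $v(\alpha,u,\pi)$ be the number of tokens whose site does not accept their colour.

### 3.2 Placements and rectangles

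The first lemma turns vanishing mixed differences into dependence on few tokens. We view a partial placement as a set of token–site pairs.

**Lemma 4** *Let $f$ be a 0/1 function on placements whose mixed differences along any $d$ disjoint transpositions of $W$ all vanish. Then $f(\pi)=\sum_C\mathbf 1[\pi\supseteq C]$ for a family of partial placements $C$, each with at most $288d^8$ tokens.*

*Proof* Let $\sigma_1,\dots,\sigma_q$ be permutations of $W$ with disjoint supports. Write each as a product of transpositions inside its support. By telescoping, all $d$-fold mixed differences of $y\mapsto f(\sigma_1^{y_1}\cdots\sigma_q^{y_q}\pi)$ on $\{0,1\}^q$ vanish, so this function has degree less than $d$. Its sensitivity is therefore at most $2d^2$ (Nisan and Szegedy 1994). Call $\sigma$ *sensitive at $\pi$* if $f(\sigma\pi)\ne f(\pi)$. We have shown that at most $2d^2$ permutations sensitive at $\pi$ have disjoint supports.

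Let $\sigma$ be sensitive at $\pi$ with inclusion-minimal support $S$. For $a\in S$, the product $(a\ \sigma(a))\,\sigma$ has smaller support. So the transposition $(a\ \sigma(a))$ is sensitive at $\sigma\pi$. At least $|S|/3$ of these transpositions are disjoint, and hence $|S|\le6d^2$.

A maximal disjoint family of minimal supports thus covers at most $K=12d^4$ sites. The tokens on these sites determine the value of $f$. Call this partial placement a *certificate* of $\pi$.

We now evaluate $f$ adaptively in at most $K$ rounds. In each round, choose a certificate for the value 1 that is consistent with the pairs seen so far. Reveal the sites of its tokens and the tokens on its sites. Answer 0 as soon as no such certificate exists, and answer 1 if one still exists after $K$ rounds.

If $f(\pi)=1$, the answer is 1. If $f(\pi)=0$, the chosen certificate always conflicts with an unseen pair in the certificate of $\pi$, and that pair is revealed. So the answer is 0. At most $2K^2$ pairs are revealed, and the accepting outcomes form the required family. $\square$

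The second lemma says that, within a large product set, one unit of colour can be moved between two tokens.

**Lemma 5** *Let $\mathcal A\subseteq\mathbb Z_p^k$ and $\mathcal B\subseteq\mathcal U$ satisfy $|\mathcal A|\ge p^{0.98k}$ and $|\mathcal B|\ge r^{0.98k}$. Let $\mathbb P$ be uniform on $\mathcal A\times\mathcal B$. Fix $z^*\in\mathbb Z_p^r$ and $I\subseteq[r]$ with $|I|\ge r/3$, and consider the events*

$$\mathcal S=\{z=z^*\},\qquad\mathcal N=\{z=z^*+\mathbf e_i-\mathbf e_{i'}\text{ for some distinct }i,i'\in I\}.$$

*If $\mathbb P(\mathcal S)\ge e^{-p^2}$, then $\mathbb P(\mathcal N)\ge e^{-k}$.*

*Proof* Suppose that $\mathbb P(\mathcal N)<e^{-k}$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal S)$. Distances between distributions are in total variation.

*Choosing a coordinate.* Let $j\in[k]$ be uniform and independent of $(\alpha,u)$, and put $H=(j,\alpha_{>j},u_{<j})$. Under $\mathbb P(\cdot\mid H)$, the vectors $\alpha$ and $u$ are independent. Let $\mu$ and $\mu'$ be the laws of $\alpha_j$ and $u_j$ under this measure. Put

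$$\zeta=\|\mathbb Q(\alpha_j\in\cdot\mid H,u)-\mu\|+\|\mathbb Q(u_j\in\cdot\mid H,\alpha)-\mu'\|.$$

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is at most $p^2$. The chain rule and Pinsker's inequality give $\mathbb E_{\mathbb Q}\zeta\le2\sqrt{p^2/(2k)}\le3r^{-10}$.

Call a value *heavy* if its probability under $\mu$, respectively $\mu'$, is at least $1/20$. Given the prefix of $u$, there are at most 20 heavy values. So at most $2^k20^kr^{0.95k}$ elements of $\mathcal B$ are heavy in $k/20$ or more coordinates. They have $\mathbb Q$-probability at most $e^{p^2}40^kr^{-0.03k}=o(1)$. The same argument applies to $\mathcal A$. Let $\mathcal G$ be the event that $u_j\in I$ and neither $u_j$ nor $\alpha_j$ is heavy. As $u$ takes all values equally often, $\mathbb Q(\mathcal G)\ge\frac13-\frac1{10}-o(1)\ge0.23$.

Each of the following conditions fails with $\mathbb Q$-probability at most $0.01$:

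$$\mathbb E_{\mathbb Q}[\zeta\mid H]\le300r^{-10},\qquad\mathbb P(\mathcal S\mid H)\ge e^{-p^2}/100,\qquad\mathbb P(\mathcal N\mid H)\le e^{-k/2}.\tag{4}$$

For the first this is Markov's inequality, and for the second it is Bayes' rule. For the third, combine Markov's inequality with $\mathbb Q\le e^{p^2}\mathbb P$. Fix $H$ satisfying (4) and $\mathbb Q(\mathcal G\mid H)\ge0.2$.

Then $\mu$ gives mass at least $0.19$ to values that are not heavy, so $\max_a\mu(a)\le0.81$. Likewise, $\mu'$ gives mass at least $0.19$ to elements of $I$ that are not heavy. Hence there are distinct $i,i'\in I$ whose $\mu'$-probabilities lie in $[1/(20r),1/20)$.

Let $\mathbb Q'=\mathbb Q(\cdot\mid H,\,u_j\in\{i,i'\})$, and let $\mu''$ be $\mu'$ conditioned on $\{i,i'\}$. Both values have $\mu''$-probability at least $1/(2r)$. The new condition has probability at least $1/(20r)$ under $\mathbb Q(\cdot\mid H)$. Conditioning on $\{i,i'\}$ multiplies a distance from $\mu'$ by at most $20r$. Therefore

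$$\mathbb E_{\mathbb Q'}\Big[\|\mathbb Q'(\alpha_j\in\cdot\mid u)-\mu\|+\|\mathbb Q'(u_j\in\cdot\mid\alpha)-\mu''\|\Big]=O(r^{-8}).\tag{5}$$

*A random walk.* Draw $(\alpha^1,u^1)\sim\mathbb Q'$. For $q=2,\dots,t$, where $t=r^5$, draw $\alpha^q\sim\mathbb Q'(\cdot\mid u^{q-1})$ and then $u^q\sim\mathbb Q'(\cdot\mid\alpha^q)$. Every pair $(\alpha^q,u^{q-1})$ or $(\alpha^q,u^q)$ has law $\mathbb Q'$, and so lies in $\mathcal S$. Write $a_q=\alpha^q_j$ and $o_q=u^q_j$.

Since $H$ is fixed, $z(\alpha,u)$ is the sum of a function of $\alpha$, the term $\alpha_j\mathbf e_{u_j}$, and a function $y(u)$. Comparing $(\alpha^q,u^{q-1})$ with $(\alpha^q,u^q)$ gives $y(u^q)-y(u^{q-1})=a_q(\mathbf e_{o_{q-1}}-\mathbf e_{o_q})$. Summing over $q$,

$$z(\alpha^1,u^t)=z^*+\sum_{q=2}^t(a_q-a_1)(\mathbf e_{o_{q-1}}-\mathbf e_{o_q})=z^*+\gamma(\mathbf e_i-\mathbf e_{i'})$$

for some $\gamma\in\mathbb Z_p$ determined by the sequence $a_1,o_1,\dots,a_t,o_t$.

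By (5) and a step-by-step coupling, this sequence is within distance $O(r^{-3})$ of independent samples from $\mu$ and $\mu''$. For independent samples, with probability at least $1/2$ there are at least $p^3$ indices with $o_q\ne o_{q-1}$. Given the $o_q$ and $a_1$, each such index adds an independent term $\pm a_q$ to $\gamma$. Every nontrivial Fourier coefficient of $\mu$ has squared modulus at most $1-0.19\cdot8/p^2\le1-p^{-2}$. So $\gamma=1$ then has probability at least $1/p-e^{-p/2}\ge1/(2p)$. For the actual walk we obtain

$$\Pr[(\alpha^1,u^t)\in\mathcal N]\ge\frac1{4p}-O(r^{-3})\ge\frac1{5p}.\tag{6}$$

*The contradiction.* Write $\mathbb P(\cdot\mid H)=\mathbb P_1\times\mathbb P_2$. By (4), $\mathbb Q'\le K\,\mathbb P_1\times\mathbb P_2$ pointwise, where $K=2000re^{p^2}$. So the law of $\alpha^1$ is at most $K\mathbb P_1$. Except with probability $1/(10p)$, we have $\mathbb Q'(\alpha^t)\ge\mathbb P_1(\alpha^t)/(10p)$. In that case the law of $u^t$ given the past is at most $10pK\,\mathbb P_2$. Hence the probability in (6) is at most $1/(10p)+10pK^2e^{-k/2}<1/(5p)$, a contradiction. $\square$

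### 3.3 Proof of Theorem 1

Suppose that a linear relaxation with ratio $1+1/n$ has size at most $r^{k/100}-1$. We derive a contradiction, which suffices because $r^{k/100}=n^{\Theta(\log\log n)}$.

**Step 1: the factorization.** For each $(\omega,\alpha)$, let $w'$ be the transferred weights of Sect. 3.1. On the relaxation, $w'\cdot x\ge n_0\beta-n_0\beta/n\ge n_0\beta-2^{-3k}$. By Lemma 1, for every spanning tree $T$ of the core graph,

$$w(T)-\beta+2^{-3k}=\sum_ta_t(\omega,\alpha)\,b_t(T),$$

with at most $r^{k/100}$ terms and nonnegative factors. Discard terms with $b_t\equiv0$ and scale so that $\max_Tb_t(T)=1$. The left side is at most $n$, so $a_t\le n$.

Put $D=2k\ln r$, $\delta=e^{-2k}$ and $B_t=\max\{b_t,e^{-D}\}$. Let $M_{t,\omega}$ be the corresponding averages. By Lemma 2, with $v=v(\alpha,u,\pi)$,

$$v-1\le\sum_ta_t(\omega,\alpha)\,M_{t,\omega}(x(u,\pi))\le v-1+\delta.\tag{7}$$

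**Step 2: each term inspects the sites of few tokens.** Let $\nu$ be the law of $c(U)$ when $U$ contains each $j\in[k]$ independently with probability $1/r$. Put $d=\lceil100\log_2r\rceil$, $\kappa=1/(400\,r!)$ and $\lambda_j=(1-\kappa)^j$.

Let $\psi$ be the distribution function of the mean of $d+1$ independent uniform variables on $[0,1]$. It is $C^d$, and $|\psi^{(q)}|\le(2d+2)^q$ for $q\le d$. So the functions

$$\varphi_j(y)=\psi\Big(\frac{y-\lambda_j}{\lambda_{j-1}-\lambda_j}\Big)$$

satisfy case (b) of Lemma 3 with $\Gamma=(2d+2)/\kappa$. Conditions (1) hold, since $\Gamma^d=2^{o(k)}$ and $10^6\Gamma^2d^2\sqrt{D/m}\le2^{-k/3}$.

Sum the bound of Lemma 3 over all $t$ and all $1\le j\le D/\kappa$. The total is less than $(er)^{-k}r^{-2d}$. Given $\omega$, each $x(u,\pi)$ has probability at least $(er)^{-k}$, and each choice of pairs has probability at least $r^{-2d}$. Hence some environment $\omega$ satisfies

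$$|\Delta(\varphi_j\circ M_{t,\omega})(x(u,\pi))|<1\tag{8}$$

for all $t,u,\pi$, all $j\le D/\kappa$, and all choices of pairs. Fix this $\omega$ and drop it from the notation.

For given $t$ and $u$, write $g(\pi)=M_t(x(u,\pi))$. Call $j\ge1$ *clean* if none of the at most $r!$ values of $g$ lies in $(\lambda_j,\lambda_{j-1}]$. An interval with $\lambda_j<g(\pi)$ has length at most $2\kappa g(\pi)$, so

$$0.99\,g(\pi)\le\sum_{j\text{ clean}}(\lambda_{j-1}-\lambda_j)\,\mathbf 1[g(\pi)>\lambda_j]\le g(\pi).$$

For clean $j\le D/\kappa$, the indicator equals $\varphi_j(g(\pi))$. Its mixed differences are integers, so they vanish by (8). For larger $j$ it is constantly 1. Apply Lemma 4 to each indicator, note that $288d^8\le\sqrt r$, and substitute into (7). We obtain

$$0.99(v-1)\le\sum_{|C|\le\sqrt r}f_C(\alpha,u)\,\mathbf 1[\pi\supseteq C]\le v-1+\delta,\tag{9}$$

where $f_C(\alpha,u)=\sum_ta_t(\alpha)\,b_{t,C}(u)$ with $0\le b_{t,C}\le1$. In particular, $f_C\le r$.

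**Step 3: a useful partial placement.** Let $O$ be a set of $r/2+1$ tokens, and let $z^*$ be its indicator vector. Consider $(\alpha,u)$ with $z(\alpha,u)=z^*$. Let $\mathbb P_q$ be uniform on the placements that put exactly $q$ tokens from outside $O$ on $W_1$. These put $q+1$ tokens of $O$ on $W_0$, so $v-1=2q$.

Say that $C$ has *type* $(a,b)$ if it puts $a$ tokens of $O$ on $W_0$ and $b$ other tokens on $W_1$. Suppose it also puts $a'$ tokens of $O$ on $W_1$ and $b'$ other tokens on $W_0$. In terms of falling factorials,

$$\mathbb P_q(\pi\supseteq C)=\gamma_C\,(q+1)_a\,(q)_b\,(r/2-q)_{a'}\,(r/2-1-q)_{b'},$$

where $\gamma_C$ does not depend on $q$. For $0\le q\le5$, the last two factors vary by a factor $1+O(r^{-1/2})$.

Average (9) under $\mathbb P_1$. The sum is at least $1.98$, and only types with $a\le2$ and $b\le1$ contribute.

- Types $(0,0)$ and $(1,0)$ are at most three times as likely under $\mathbb P_1$ as under $\mathbb P_0$. They contribute at most $3\delta$.
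- Types $(2,0)$, $(1,1)$ and $(2,1)$ are at least 14 times as likely under $\mathbb P_5$ as under $\mathbb P_1$. They contribute at most $(10+\delta)/14$.

Consequently, the values $f_C(\alpha,u)$ for $C$ of type $(0,1)$ sum to at least 1.

From now on, $(\alpha,u)$ is uniform on $\mathcal X\times\mathcal U$. The event $\mathcal S=\{z=z^*\}$ has probability $p^{1-r}$, and there are at most $e^r$ partial placements with $|C|\le\sqrt r$. So some $C$ of type $(0,1)$ satisfies

$$\mathbb E[f_C\mathbf 1_{\mathcal S}]\ge\eta:=(ep)^{-r}.$$

Let $I$ be the set of tokens of $O$ not placed by $C$, so that $|I|\ge r/3$. Define $\mathcal N$ as in Lemma 5. On $\mathcal N$, exactly $r/2-1$ tokens have colour 1, and the others have colour 0 or 2. We can extend $C$ to a placement in which $W_1$ holds all tokens of colour 1 and the one token from outside $O$ that $C$ puts there. This placement has $v=1$. By (9), $f_C\le\delta$ on $\mathcal N$.

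**Step 4: a rectangle.** Decompose each factor of $f_C$ into its level sets. This writes $f_C$ as a nonnegative combination of indicators of rectangles $\mathcal R=\mathcal A\times\mathcal B$, with total coefficient at most $\Lambda=nr^{k/100}$. With the same coefficients, sum the quantities

$$\Pr(\mathcal R\cap\mathcal S)-\frac\eta{4r}\Pr(\mathcal R)-e^k\Pr(\mathcal R\cap\mathcal N)-\frac\eta{4\Lambda}.$$

The result is at least $\eta-\eta/4-e^k\delta-\eta/4>0$. So the quantity is positive for some $\mathcal R$, which then satisfies

$$\Pr(\mathcal S\mid\mathcal R)\ge\frac\eta{4r}\ge e^{-p^2},\qquad\Pr(\mathcal N\mid\mathcal R)<e^{-k},\qquad\Pr(\mathcal R)\ge r^{-k/100}2^{-O(k)}.$$

Since $|\mathcal X|=p^{k-1}$ and $|\mathcal U|\ge r^k/(k+1)^r$, the last bound gives $|\mathcal A|\ge p^{0.98k}$ and $|\mathcal B|\ge r^{0.98k}$. This contradicts Lemma 5. $\square$

## 4 Extension to asymmetric lengths in {0, 1}

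For symmetric lengths in $\{0,1\}$ there is an exact linear formulation of polynomial size. We now show that this fails for asymmetric lengths, even if semidefinite programs are allowed.

**Theorem 2** *For every large $n$ there is a feasible CMST instance on a rooted $n$-vertex multigraph, with at most four edges between any two vertices and asymmetric lengths in $\{0,1\}$, for which every semidefinite relaxation with ratio $1+n^{-4}$ has size $2^{\Omega(n^{1/5})}$.*

Replacing each edge by two arcs gives the same bound for length-constrained arborescences with 0/1 lengths, since any relaxation of those projects to a relaxation of the trees.

### 4.1 The instance

Let $N$ be the largest odd integer with $2N+1\le n$, and put $L=N$. Take the core graph for the flip, and add:

- $(N-1)/2$ filler pairs, each with the local trees $F_1,F_2$ for the values $(0,0)$, which have lengths 0 and 2;
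- one filler vertex, with root edges of lengths 0 and 1;
- pendant root edges of length 0, until there are $n$ vertices.

Every spanning tree of the core graph can be completed to length exactly $L$. Fix one completion of each.

Let $d=\lfloor c_1n^{1/5}\rfloor$, $r=4d+1$ and $D=14d$, and let $\nu$ be uniform. For a small enough constant $c_1>0$, conditions (1) hold with $\Gamma=1$.

Call $x\in\{0,1\}^W$ *odd* if its number of ones $|x|$ is odd. Fix an environment $\omega$. For odd $x$, the core length of $T_\omega(x)$ always has the same parity, so its completion always uses the same edge at the filler vertex. Form a replacement family from this edge, the pendant edges, the filler pairs, the blocks and the sites of $W$. Every tree of length $L$ in this family has an odd number of edges in $Y=\{e_v^1:v\in W\}$. Thus Lemma 2 applies, with $\beta\le n^3$ and $w(T)\le n^3$ for all trees $T$.

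### 4.2 Proof of Theorem 2

Suppose that a relaxation with ratio $1+n^{-4}$ has size at most $e^d-1$. Lemma 1 gives psd matrices of order $s\le e^d$ with

$$\mathrm{tr}(A_\omega B(T))=w(T)-\beta+1/n.$$

We first normalize them, in the spirit of Briët et al. (2015). Restrict to the span of the ranges of the $B(T)$. Choose a matrix of maximum determinant in their convex hull, and apply a congruence that turns it into $I$. Maximality gives $\mathrm{tr}\,B(T)\le s$, and convexity gives $\mathrm{tr}\,A_\omega\le n^3+1$. Now replace $B(T)$ by $B(T)/(2s)+e^{-D}I$, and $A_\omega$ by $2sA_\omega$. Then Lemma 3(a) applies, and $\mathrm{tr}\,A_\omega\le e^{2d}$.

Put $f(x)=A_\omega^{1/2}M_\omega(x)^{1/2}$. By Lemma 2, for odd $x$,

$$\|f(x)\|_F^2=|x|-1+\delta,\qquad\text{where }\delta=1/n+e^{-D}\,\mathrm{tr}\,A_\omega\le1/2.\tag{10}$$

By Lemma 3, some $\omega$ satisfies $\mathbb E\|\Delta f(x)\|_F^2\le2e^{3d-9D}\le e^{-8D}$ for uniformly random odd $x$ and random pairs. Fix this $\omega$.

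The characters $\chi_U(x)=(-1)^{\sum_{v\in U}x_v}$ with $|U|\le2d$ form an orthonormal basis for the functions on odd points. We have $\Delta\chi_U=(-2)^d\chi_U$ if every pair has exactly one site in $U$, and $\Delta\chi_U=0$ otherwise. For $d\le|U|\le2d$, the first case has probability

$$\frac{2^d(|U|)_d(r-|U|)_d}{(r)_{2d}}\ge\frac{2^d(d!)^2}{2^{4d}(2d)!}\ge2^{-5d}.$$

Let $f_0$ be the part of the expansion of $f$ with $|U|<d$. Parseval's identity gives $\mathbb E\|f-f_0\|_F^2\le8^de^{-8D}$ on odd points.

Regard $f_0$ as a polynomial on the whole cube, and put

$$g(x)=\|f_0(x)\|_F^2-(|x|-1+\delta).$$

Then $g(0)\ge1/2$. The degree of $g$ is at most $2d$, so each of its $2^{4d}$ Fourier coefficients is an average over odd points. By (10) and Cauchy–Schwarz,

$$g(0)\le2^{4d}\,\mathbb E_{x\text{ odd}}|g(x)|\le2^{4d}\cdot2\sqrt r\cdot8^{d/2}e^{-4D}<\tfrac12,$$

a contradiction. $\square$

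## 5 Conclusion

We have shown that one length constraint with coefficients at most $n$ can force size $n^{\Omega(\log\log n)}$ on linear formulations of spanning trees, even at ratio $1+1/n$. On multigraphs with asymmetric 0/1 lengths, semidefinite formulations can need size $2^{\Omega(n^{1/5})}$.

These bounds concern formulations that do not depend on the weights. They do not rule out a fully polynomial approximation scheme of another kind. We do not know whether Theorem 1 is tight, or whether it extends to semidefinite programs.
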